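# Minimax Sample Complexity of Low-rank MDPs with Continuous Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank Markov decision processes (MDPs) combine representation learning with PAC guarantees. Bennett, Kallus and Oprescu (2024) extended these guarantees to actions in $[0,1]^m$ under Hölder smoothness of order $\alpha$. Their sample complexity is a polynomial of high degree, and they left lower bounds open. We show that, up to logarithmic factors, the minimax number of trajectories for their problem is
$$d\,H^{\beta}L^{\tau}\epsilon^{-(2+\tau)}\ln(|\Phi||\Psi|),\qquad \tau=m/\alpha .$$
Here $d$ is the rank, $H$ the horizon, $L$ the smoothness constant, $\epsilon$ the accuracy, and $\Phi,\Psi$ the embedding classes. The horizon exponent depends on what is smooth. It is $2+\tau$ under their general condition on model errors, and $\max\{2,1+\tau/2\}$ for smooth Hellinger errors. It is $\max\{2,1+\tau\}$ for smooth transitions, where for $\alpha>2$ we take $\epsilon$ polynomially small. The upper bounds cover all policies, need no smoothness of rewards, and use only maximum likelihood estimation and planning in a fitted model.

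## 1 INTRODUCTION

Many applications of reinforcement learning (RL), such as robotics and trading, have both complex observations and continuous controls. Low-rank MDPs are a standard model for the first difficulty. Their transitions factor through unknown $d$-dimensional embeddings, which can be learned from classes $\Phi,\Psi$ at a cost independent of the number of states (Agarwal et al., 2020). The cost does grow with the number of actions (Cheng et al., 2023), so continuous controls require a further assumption.

Bennett et al. (2024) assume smoothness in the action. Their main theorem states that the FLAMBE algorithm learns a model that evaluates every policy to accuracy $\epsilon$ from
$$\tilde O\Big(H^{22+16\tau+(4\tau+5)\sigma}\,d^{7+4\tau}\,\epsilon^{-(10+8\tau+(4\tau+5)\sigma)}\Big)\tag{1}$$
trajectories, omitting smoothness constants and $\ln(|\Phi||\Psi|/\delta)$. It requires $\alpha$-smooth model errors. It also requires Hölder continuous transitions and rewards, whose exponents determine $\sigma\ge m$. With smooth embeddings and $\tau<1$, they lower the exponent of $1/\epsilon$ to $2(1+\tau)/(1-\tau)$ by using the RAFFLE algorithm.

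In this paper we find the optimal dependence on $d,H,L,\epsilon$ and the class size simultaneously, up to logarithms.

| What is $\alpha$-smooth in the action | Minimax trajectories, divided by $\ln(\lvert\Phi\rvert\lvert\Psi\rvert)$ |
|---|---|
| Model errors, as in Bennett et al. | $d\,H^{2+\tau}L^\tau\epsilon^{-(2+\tau)}$ |
| Transitions (with $\epsilon\le (LH)^{1-\alpha/2}$ if $\alpha>2$) | $d\,(H^2+H^{1+\tau})L^\tau\epsilon^{-(2+\tau)}$ |
| Hellinger errors | $d\,(H^2+H^{1+\tau/2})L^\tau\epsilon^{-(2+\tau)}$ |

For one-dimensional actions and Lipschitz conditions, (1) is $d^{11}H^{47}\epsilon^{-27}$. Under the same hypotheses our bound is $dH^2\epsilon^{-3}$, and it is optimal. The table also shows a phase transition: for smooth transitions, continuous actions raise the horizon exponent exactly when $\alpha<m$.

### 1.1 Related Work

**Low-rank MDPs.** For finitely many actions, Uehara et al. (2022) and Cheng et al. (2023) improved on FLAMBE. Huang and Cheng (2026) recently found the optimal rate for a known reward, which is $dH^2|\mathcal A|\epsilon^{-2}$ times the log class size after rescaling the total reward to one. We use three of their ideas:

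- a bonus built from test functions and their fitted expectations on past data;
- planning for the probability of at least one "mark";
- hard instances in which one must wait for a rare state.

Our domination argument comes from the literature on coverability (Xie et al., 2023; Amortila et al., 2024).

**Continuous action spaces in RL.** Agarwal and Zhang (2022) allow infinite action sets under linear embeddability. Song et al. (2024) study rich observations with Lipschitz latent dynamics. Haußmann et al. (2026) obtain the exponent $2+\tau$ for fitted Q-iteration when $\alpha\le2$, with a lower bound of the same exponent. They assume that the data have a density floor in state and action, which removes the need to explore.

**Smoothness and variance.** The exponent $2+\tau$ is familiar from continuum-armed bandits (Kleinberg, 2004; Liu et al., 2021). Treating each cell of a partition as a separate polynomial regression follows Liu et al. (2021) and Maran et al. (2024). The law of total variance is a standard way to save horizon factors (Azar et al., 2017), including for likelihood-based methods (Wang et al., 2024). Our contribution is to let the variance set the resolution in action space, to explore all steps at once without uniform actions, and to prove the resulting horizon exponents optimal.

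### 1.2 Overview of Paper

Section 2 gives the setting, and Section 3 explains where existing analyses lose. Section 4 develops two tools. Section 5 presents the algorithm, the smoothness assumptions, and the upper and lower bounds. Section 6 concludes. The proofs are in Appendix A.

### 1.3 Notation

We write $[k]=\{0,\dots,k-1\}$, $x_+=\max\{x,0\}$, and $\delta_a$ for the point mass at $a$. For densities $P,Q$ we set
$$\mathrm{TV}(P,Q)=\tfrac12\int|P-Q|,\qquad \mathcal H^2(P,Q)=\int(\sqrt P-\sqrt Q)^2 .$$
Thus $\mathrm{TV}\le\mathcal H\le\sqrt2$. Bennett et al. put a factor $1/\sqrt2$ in $\mathcal H$; omitting it only weakens Assumption 2 below. Unspecified constants depend only on $m$ and $\alpha$. The notation $\tilde O$ also hides powers of logarithms of $d,H,L,1/\epsilon$ and $\ln(2|\Phi||\Psi|/\delta)$.

## 2 LOW-RANK MDP SETTING

An MDP $\mathcal M$ has a state space $\mathcal S$ with base measure $\mu$, actions $\mathcal A=[0,1]^m$, a known initial density $\rho$, and transition densities $T_h^*$ for $h\in[H]$. We write $z_h=(s_h,a_h)$. A deterministic policy chooses $a_h$ as a measurable function of $s_0,\dots,s_h$, and a general policy is a mixture of these. The law of $(s_0,a_0,\dots,s_H)$ under $\pi$ is $\mathbb P^\pi$.

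**Definition 1 (Low-rank MDP).** $\mathcal M$ has rank $d$ if $T_h^*(s'\mid z)=\phi_h^*(z)^\top\psi_h^*(s')$ for $\mathbb R^d$-valued embeddings such that $\|\phi_h^*(z)\|_2\le1$ for all $z$ and $\|\int g\psi_h^*\,d\mu\|_2\le\sqrt d$ for all $g:\mathcal S\to[0,1]$.

**Assumption 1 (Realizability).** The learner is given finite classes $\Phi,\Psi$ that contain every $\phi_h^*$ and $\psi_h^*$, respectively.

Let $\mathcal T$ be the set of transition densities of the form $\phi^\top\psi$ with $\phi\in\Phi$ and $\psi\in\Psi$. A learned model $\widehat{\mathcal M}$ has initial density $\rho$ and trajectory laws $\widehat{\mathbb P}^\pi$.

**Definition 2.** $\widehat{\mathcal M}$ is *$\epsilon$-accurate* if $\mathrm{TV}(\widehat{\mathbb P}^\pi,\mathbb P^\pi)\le\epsilon$ for every policy $\pi$.

A nonnegative reward $R$ is *sparse* if its value $V(\pi;R,\cdot)$ is at most one under all policies and all dynamics, so that every trajectory earns at most one. An $\epsilon$-accurate model therefore satisfies
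$$|V(\pi;R,\widehat{\mathcal M})-V(\pi;R,\mathcal M)|\le\epsilon\quad\text{for every policy }\pi\text{ and every sparse }R.\tag{2}$$
This is the guarantee of Bennett et al. without their restrictions on $\pi$ or $R$.

## 3 LIMITATIONS OF EXISTING CONTINUOUS-ACTION RESULTS

Bennett et al. bound the largest error at a state by a fractional power of its mean under uniform actions. Each use of this bound costs a power of $\epsilon$. Even an optimal finite-action method would leave two further obstacles.

The first is the use of uniform actions. One random action can spoil the state distribution at all later steps. The algorithms of Cheng et al. (2023) and Huang and Cheng (2026) accordingly randomize only $O(1)$ steps per trajectory on average. When small errors are spread over all $H$ steps, we need to probe all steps at once.

The second is the use of a single resolution. Adding up one-step errors calls for accuracy $\epsilon/H$, and hence for $(LH/\epsilon)^\tau$ cells. For $\alpha\le1$, smooth transitions and a known smooth reward, running the method of Huang and Cheng on such a grid gives the factor $H^{2+\tau}$. Our bound is smaller by $H^{\min\{1,\tau\}}$.

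The intuition for this gain is as follows. An error of size $\epsilon\theta$ matters only if it recurs about $1/\theta$ times along a trajectory. The one-step variances of a bounded value function add up to about one. So such an error typically occurs where the variance is at most about $\theta$, which makes it cheaper to detect by the factor $\theta$.

## 4 ERROR BOUNDS WITH CONTINUOUS ACTIONS

Fix $\epsilon,\delta\in(0,1)$ and a number of trajectories $n$, and put
$$\kappa=\frac{\epsilon}{500},\quad \iota=2\ln\frac{3H|\Phi||\Psi|}{\delta},\quad \gamma=\frac{\kappa}{H\iota},\quad p_0=\lceil\alpha\rceil^m,\quad \Lambda=p_0\ln(e+np_0).$$

### 4.1 Discounting Errors by Their Variance

We measure one-step errors by the symmetric quantity
$$\Delta(P,Q)=\frac12\sup_{|f|\le1}\Big\{\int f(P-Q)\,d\mu-\kappa\int f^2(P+Q)\,d\mu\Big\}\in[0,\mathrm{TV}(P,Q)].$$
It can be much smaller than total variation, but it still controls whole trajectories.

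**Lemma 1.** Let $\mathbb P,\mathbb Q$ be the trajectory laws of one deterministic policy under transitions $(P_h)$ and $(Q_h)$, with the same initial law. Let $b_h\in[0,1]$ be a function of the history up to $z_h$, and let $S_h=\prod_{k\le h}(1-b_k)$. Then
$$\mathrm{TV}(\mathbb P,\mathbb Q)\le \mathbb E_{\mathbb P}[1-S_{H-1}]+4\kappa+4\sum_{h\in[H]}\mathbb E_{\mathbb P}\big[S_h\,\Delta(P_h(\cdot\mid z_h),Q_h(\cdot\mid z_h))\big].$$

### 4.2 Using Weighted Covers of the Action Space

**Definition 3 (Weighted cover).** A weighted cover is a finite list of triples $(C,v,\xi)$, where $C\subseteq\mathcal A$ is a closed box of positive volume and $\gamma\le\xi\le\sqrt v$. Its *weight* is $K=\sum v$, and we require $K\ge1$. For each triple put $\eta=\xi/(2\sqrt\Lambda)$. A *test* is a pair of functions on $\mathcal A$ of the form
$$u=(|q|-\xi)_+\mathbf 1_C,\qquad \ell=v^{-1}(|q|-\eta)_+^2\,\mathbf 1_C,$$
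where $(C,v,\xi)$ is in the list, $q$ is a polynomial of degree less than $\alpha$, and $\ell\le2$ everywhere.

One can read $u$ as a possible model error and $\ell$ as the evidence it would leave. For a finite measure $\lambda$ on $\mathcal A$, representing past actions, define
$$B(a,\lambda)=\min\Big\{1,\ \sup_{\text{tests }(u,\ell)}\Big[u(a)-\gamma\int\ell\,d\lambda\Big]\Big\}\in[0,1].$$
The next lemma shows that $K$ acts as an effective number of actions.

**Lemma 2.** For any $a_1,\dots,a_n\in\mathcal A$ and $w_1,\dots,w_n\in[0,\nu]$,
$$\sum_{t:\,w_t>0}w_t\,B\Big(a_t,\frac1{4w_t}\sum_{i<t}w_i\delta_{a_i}\Big)\le\frac{9\nu\Lambda K}{\gamma}.$$

For given $T\in\mathcal T$, $h$ and $s$, write $\Delta(a)$ and $\mathcal H(a)$ for the two discrepancies between $T(\cdot\mid s,a)$ and $T_h^*(\cdot\mid s,a)$.

**Definition 4.** The cover is *valid* if, for all $T,h,s$ and $a_0\in\mathcal A$, some test satisfies $\ell\le\mathcal H^2$ on $\mathcal A$ and $\Delta(a_0)\le u(a_0)+\kappa/H$.

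Since $\Delta\le1$, a valid cover gives the following substitute for importance sampling. For every $a$ and $\lambda$,
$$\Delta(a)\le B(a,\lambda)+\gamma\int\mathcal H^2\,d\lambda+\frac\kappa H.\tag{3}$$

## 5 MINIMAX SAMPLE COMPLEXITY

### 5.1 Algorithm

Superscripts index episodes. We add a dummy pair $z_{-1}$ whose true and fitted transition densities are both $\rho$. Let $A_h^i(s)$ be the action that the policy of episode $i$ would have taken at step $h$, had it seen $s$ after its actual history up to $z^i_{h-1}$.

**Algorithm 1.** The inputs are $\Phi,\Psi,\epsilon,\delta,n$ and a weighted cover. For $t=1,\dots,n$:

1. For each $h$, choose $\hat T_h^t\in\mathcal T$ whose log-likelihood $\mathcal L_h^t(T)=\sum_{i<t}\ln T(s_{h+1}^i\mid z_h^i)$ is within $\iota$ of the maximum. Call the resulting model $\widehat{\mathcal M}^t$.
2. Define the bonus
$$b_h^t(z,s,a)=B\Big(a,\ \sum_{i<t}\frac{\hat T_{h-1}^t(s\mid z_{h-1}^i)}{\hat T_{h-1}^t(s\mid z)}\,\delta_{A_h^i(s)}\Big),$$
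with value zero if the denominator vanishes.
3. Let $U_t(\pi)$ be the expectation of $1-\prod_{h\in[H]}(1-b_h^t(z_{h-1},s_h,a_h))$ under $\pi$ in $\widehat{\mathcal M}^t$. Find a deterministic $\pi^t$ with $U_t(\pi^t)\ge\sup_\pi U_t(\pi)-\kappa$, and a number $\bar U_t$ within $\kappa$ of $U_t(\pi^t)$.
4. Collect one trajectory with $\pi^t$.

Return the model $\widehat{\mathcal M}^t$ with the smallest $\bar U_t$.

The bonus uses the actions that earlier policies *would* have taken at the current state, even if that state has never been seen. This is what replaces uniform exploration.

**Theorem 1.** Let $\mathcal M$ have rank $d$, let Assumption 1 hold, and let the cover be valid. If
$$n\ge532\,dH^2K\Lambda\iota/\kappa^2,\tag{4}$$
then Algorithm 1 returns an $\epsilon$-accurate model with probability at least $1-\delta$.

### 5.2 Smoothness Assumptions

Let $L\ge1$ and $k=\lceil\alpha\rceil-1$. We call $g:\mathcal A\to\mathbb R$ *$(\alpha,L)$-smooth* if its partial derivatives of orders $0,\dots,k$ are bounded by $L$, and those of order $k$ are $(\alpha-k)$-Hölder with constant $L$. Any one of the following three assumptions suffices.

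**Assumption 2 (Smooth errors).** There is a function $\mathcal E$ of two distributions, with $\mathrm{TV}\le\mathcal E\le\mathcal H$, such that $a\mapsto\mathcal E(T(\cdot\mid s,a),T_h^*(\cdot\mid s,a))$ is $(\alpha,L)$-smooth for all $T\in\mathcal T$, $h$ and $s$.

**Assumption 3 (Smooth transitions).** The function $a\mapsto\int f\,T(\cdot\mid s,a)\,d\mu$ is $(\alpha,L)$-smooth for all $T\in\mathcal T$, $s$ and measurable $f:\mathcal S\to[-1,1]$.

**Assumption 4 (Smooth Hellinger errors).** Assumption 2 holds with $\mathcal E=\mathcal H$.

Assumption 2 underlies all the continuous-action bounds of Bennett et al. Assumption 4 is the special case they propose for higher-order smoothness. Assumption 3 is in effect a condition on the true transitions, since candidates that violate it can be deleted in advance. For $\alpha\le1$ it then follows from their Hölder condition in total variation with constant $L_T$, taking $L=\max\{1,2L_T\}$.

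We attach a horizon exponent to each assumption:
$$\beta=\begin{cases}2+\tau&\text{under Assumption 2},\\ \max\{2,1+\tau\}&\text{under Assumption 3},\\ \max\{2,1+\tau/2\}&\text{under Assumption 4}.\end{cases}$$

**Lemma 3.** Let one of Assumptions 2–4 hold. For Assumption 3 with $\alpha>2$, suppose also that $\epsilon\le(LH)^{1-\alpha/2}$. Then there is an explicit valid cover, independent of the unknown model, with
$$K=O\big(H^{\beta-2}(L/\epsilon)^\tau\,\Lambda^{\tau/2}\ln^{m+1}(2LH)\big).$$
Without the condition on $\epsilon$, Assumption 3 gives this bound with $\beta=2+\tau$.

### 5.3 Bound for Unrestricted Policies and Rewards

**Theorem 2.** Let $\mathcal M$ have rank $d$, and let Assumption 1 and the conditions of Lemma 3 hold. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-accurate model, which in particular satisfies (2), from
$$n=\tilde O\Big(d\,H^\beta L^\tau\Big(\frac1\epsilon\Big)^{2+\tau}\ln\frac{2|\Phi||\Psi|}{\delta}\Big)$$
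trajectories.

For every $\alpha$, the exponents of $d$, $H$ and $1/\epsilon$ are smaller than those in each continuous-action bound of Bennett et al. This includes their bound for policies of bounded density and their bound for RAFFLE.

The smoothness need not be known if computation is unrestricted. Let $\mathcal V^t$ be the set of all models allowed in step 1. Let $D_t$ be the supremum, over deterministic policies and pairs of models in $\mathcal V^t$, of the total variation distance between their trajectory laws. Following the reward-free optimistic MLE of Liu et al. (2023), play in episode $t$ a policy under which some pair has distance at least $D_t/2$. Return any model from the set $\mathcal V^t$ with the smallest $D_t$.

**Corollary 1.** This procedure satisfies the guarantee of Theorem 2 whenever its budget is at least the one stated there. It does not use $\alpha,L,d,\epsilon$, or knowledge of which assumption holds.

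### 5.4 Matching Lower Bound

**Theorem 3.** There are constants $c_0,C_0>0$, depending only on $m$ and $\alpha$, with the following property. Let $d\ge12$, $H\ge2\log_2d$, $L\ge C_0$, $\epsilon\le c_0$, and let $N\ge C_0$ be an integer. Choose one of Assumptions 2–4, and for Assumption 2 suppose also that $d\ge C_0\ln H$. Then there exist:

- classes with $|\Psi|=N$ and $\ln|\Phi|\le C_0\ln(dHL/\epsilon)$;
- a family of rank-$d$ MDPs satisfying Assumption 1 and the chosen assumption;
- a sparse reward $R$ that does not depend on the action.

Suppose that on every member of the family, with probability at least $1/2$, an algorithm using at most $n$ trajectories estimates $V(\pi;R,\mathcal M)$ within $\epsilon$ simultaneously for all deterministic Markov policies. Then
$$n\ge c_0\,d\Big(\frac H{\ln d}\Big)^{\beta}L^\tau\Big(\frac1\epsilon\Big)^{2+\tau}\ln N.$$

In this range, Theorem 2 is therefore optimal up to logarithms at constant confidence. Smoothness of the reward cannot improve it.

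### 5.5 Discussion of Implementation

**Estimation.** Step 1 calls the maximum likelihood oracle used by FLAMBE, and an approximate maximizer is enough.

**Bonus.** Evaluating $B(a,\lambda)$ takes one concave maximization in at most $p_0$ variables for each box containing $a$. The objective is $q(a)-\xi-\frac\gamma v\int_C(|q|-\eta)_+^2\,d\lambda$, and the constraint is $\sup_C|q|\le\eta+\sqrt{2v}$.

**Planning.** Step 3 needs no interaction with the environment. It is the dynamic program with $W_{H-1}=0$ and
$$W_{h-1}(z)=\int\hat T_{h-1}^t(s\mid z)\,\sup_a\big\{b_h^t(z,s,a)+(1-b_h^t(z,s,a))W_h(s,a)\big\}\,d\mu(s).$$
We treat this step as an oracle and do not bound its running time. It asks for more than the sampling oracle and maximization over actions used in FLAMBE's planner.

## 6 Conclusion

We gave matching upper and lower bounds for reward-free learning in low-rank MDPs with continuous actions, answering the question about lower bounds raised by Bennett et al. The three notions of smoothness have the same cost in accuracy, rank and class size, but different costs in the horizon.

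Some questions remain. For smooth transitions with $\alpha>2$ and $\epsilon>(LH)^{1-\alpha/2}$, our bounds differ by $H^{\min\{1,\tau\}}$. The lower bound under Assumption 2 uses an error function other than $\mathrm{TV}$, so the special case $\mathcal E=\mathrm{TV}$ may have a smaller horizon exponent. It would also be useful to implement the planner with a sampling oracle alone.

## A PROOFS

### A.1 Proof of Lemma 1

Let $F\in[0,1]$ be a function of the trajectory. Let $V_h$ be its expectation when the history $s_0,\dots,s_h$ is continued with the transitions $Q$. Then $V_H=F$ and $\mathbb E_{\mathbb P}V_0=\mathbb E_{\mathbb Q}F$. All expectations below are under $\mathbb P$.

View $x_h=V_{h+1}-V_h$ as a function of $s_{h+1}$. It satisfies $|x_h|\le1$ and $\int x_hQ_h=0$. Put $G_h=\int|x_h|\,|P_h-Q_h|$, so that $|\int x_hP_h|\le G_h$. Taking $f=|x_h|\operatorname{sgn}(P_h-Q_h)$ in the definition of $\Delta_h=\Delta(P_h,Q_h)$ gives
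$$G_h\le2\Delta_h+\kappa\int x_h^2(P_h+Q_h)\le2\Delta_h+\kappa\Big(2\int x_h^2P_h+G_h\Big).\tag{5}$$

After observing $z_h$, mark step $h$ with probability $b_h$, using fresh randomness. Let $I_h$ indicate that none of the steps $0,\dots,h$ is marked. Its conditional mean given the trajectory is $S_h$. Define
$$\tilde V=V_0+\sum_hI_hx_h,\qquad \bar G=\sum_h\mathbb E[I_hG_h].$$
The variable $\tilde V$ is the process $V$ stopped at the first mark, so it lies in $[0,1]$. From $\tilde V^2-V_0^2=\sum_hI_h(x_h^2+2V_hx_h)$ we obtain $\sum_h\mathbb E[I_hx_h^2]\le1+2\bar G$. Multiplying (5) by $I_h$ and summing expectations yields
$$\bar G\le2\sum_h\mathbb E[S_h\Delta_h]+\kappa(2+5\bar G).$$
Since $\kappa\le1/10$, we get $\bar G\le4\sum_h\mathbb E[S_h\Delta_h]+4\kappa$.

Finally, $|\mathbb E[\tilde V-V_0]|\le\bar G$ and $|\mathbb E[F-\tilde V]|\le\mathbb E[1-S_{H-1}]$. Add these bounds and take the supremum over $F$. ∎

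### A.2 Proof of Lemma 2

By homogeneity assume $\nu=1$. It suffices to show, for any choice of tests $(u_t,\ell_t)$, that
$$\sum_t\Big[w_tu_t(a_t)-\frac\gamma4\sum_{i<t}w_i\ell_t(a_i)\Big]\le\frac{9\Lambda K}\gamma .$$
Delete the rounds with $u_t(a_t)=0$. Group the other rounds by the triple of their test, and keep in each inner sum only rounds of the same group. These changes can only increase the left side. We show that the group of $(C,v,\xi)$ contributes at most $9v\Lambda/\gamma$. All sums below run over this group, whose actions lie in $C$.

Let $x(a)\in\mathbb R^{p_0}$ list the tensor Legendre polynomials of degree less than $\alpha$ in each coordinate, orthonormal for the uniform law on $C$. The normalized Legendre polynomial of degree $j$ is bounded by $\sqrt{2j+1}$, so $\|x(a)\|_2\le p_0$ on $C$.

Write the polynomial of test $t$ as $q_t=\vartheta_t^\top x$. On $C$ we have $|q_t|\le\eta+\sqrt{v\ell_t}$. Since $\eta\le\sqrt v/2$ and $\ell_t\le2$, it follows that $\|\vartheta_t\|_2\le\sup_C|q_t|\le2\sqrt v$. Put
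$$\Sigma_t=I+\sum_{i\le t}w_ix(a_i)x(a_i)^\top,\quad y_t=\|x(a_t)\|_{\Sigma_t^{-1}},\quad W=\sum_tw_t,\quad E_t=\sum_{i<t}w_i\ell_t(a_i).$$
The determinant lemma gives
$$w_ty_t^2=1-\frac{\det\Sigma_{t-1}}{\det\Sigma_t}\le\ln\frac{\det\Sigma_t}{\det\Sigma_{t-1}}.$$
Hence $\sum_tw_ty_t^2\le p_0\ln(1+np_0)\le\Lambda$, and $\sum_tw_ty_t\le\sqrt{W\Lambda}$. By the Cauchy–Schwarz and Minkowski inequalities,
$$|q_t(a_t)|\le y_t\|\vartheta_t\|_{\Sigma_t}\le y_t\big(2\sqrt v+\eta\sqrt W+\sqrt{v(E_t+2)}\big)\le y_t\big(\eta\sqrt W+4\sqrt v+\sqrt{vE_t}\big).$$
Multiply by $w_t$ and sum. The three resulting terms are bounded using
$$\eta W\sqrt\Lambda=\frac{\xi W}2,\qquad 4\sqrt{vW\Lambda}\le\frac{\xi W}2+\frac{8v\Lambda}\xi,\qquad w_ty_t\sqrt{vE_t}\le\frac\gamma4E_t+\frac v\gamma w_ty_t^2 .$$
Because $u_t(a_t)=|q_t(a_t)|-\xi$, the term $\xi W$ cancels. The group contributes at most $8v\Lambda/\xi+v\Lambda/\gamma\le9v\Lambda/\gamma$. ∎

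### A.3 Proof of Theorem 1

Write $\Delta_h^t(z)$ and $\mathcal H_h^t(z)$ for the discrepancies between $\hat T_h^t(\cdot\mid z)$ and $T_h^*(\cdot\mid z)$. Both vanish for $h=-1$. For fixed $h$ and $t$, and $i\le t$, we abbreviate the following functions of $s$:
$$w_i=T_{h-1}^*(s\mid z_{h-1}^i),\quad \hat w_i=\hat T_{h-1}^t(s\mid z_{h-1}^i),\quad e_i=(\sqrt{\hat w_i}-\sqrt{w_i})^2,\quad A_i=A_h^i(s).$$
Note that $w_i$ and $A_i$ do not depend on $t$. Also $\hat w_i\le2w_i+2e_i$ and $w_i\le2\hat w_i+2e_i$. Define
$$Y_h^t=\int w_t\Big[\Delta_h^t(s,A_t)+b_h^t(z_{h-1}^t,s,A_t)\mathbf 1\{\hat w_t\le2w_t\}\Big]d\mu(s)\in[0,2].$$

**Step 1: domination.** For each $h$ there is a function $\nu$ with $\int\nu\,d\mu\le2d$ and $T_{h-1}^*(s\mid z)\le\nu(s)$ for all $s,z$. For $h=0$ take $\nu=\rho$.

For $h\ge1$ we use a barycentric spanner (Awerbuch and Kleinberg, 2008). Choose a basis $\{\phi_{h-1}^*(z_j)\}_j$ of the span of the features whose absolute determinant in that span is at least half the supremum. By Cramer's rule, every feature has coefficients in $[-2,2]$ in this basis. So $\nu=2\sum_jT_{h-1}^*(\cdot\mid z_j)$ works.

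**Step 2: concentration.** Fix $T\in\mathcal T$ and $h$, and let $X_i=\mathcal H^2(T(\cdot\mid z_h^i),T_h^*(\cdot\mid z_h^i))$. Since $\int\sqrt{PQ}=1-\mathcal H^2(P,Q)/2$, the process
$$\exp\Big(\tfrac12\Big[\mathcal L_h^t(T)-\mathcal L_h^t(T_h^*)+\sum_{i<t}X_i\Big]\Big)$$
is a nonnegative supermartingale. Apply Ville's inequality and a union bound. With probability at least $1-\delta/3$, the bracket is at most $\iota$ for all $T,h,t$. On this event $T_h^*$ is always within $\iota$ of the maximum log-likelihood, and
$$\sum_{i<t}\mathcal H_h^t(z_h^i)^2\le2\iota,\qquad \sum_{i<t}\int e_i\,d\mu\le2\iota.\tag{6}$$
The second inequality is the first one applied at step $h-1$.

Now let $X_i\in[0,2]$ be any adapted sequence, with conditional means $\bar X_i$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_i(\bar X_i/4-X_i/2)$ is a supermartingale. Thus, except with probability $e^{-\iota/2}$, all partial sums satisfy $\sum\bar X_i\le2\sum X_i+2\iota$.

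Apply this to the Hellinger sequence above for each $(T,h)$, conditioning on everything up to $z_{h-1}^i$. Apply it also to $(Y_h^t)_t$ for each $h$, with $\mathbb E_t$ denoting expectation given everything before trajectory $t$. With total probability at least $1-\delta$, we have (6) and, for all $h$ and $t$,
$$\sum_{i<t}\int w_i\,\mathcal H_h^t(s,A_i)^2\,d\mu\le6\iota,\qquad \sum_{t=1}^n\mathbb E_tY_h^t\le2\sum_{t=1}^nY_h^t+2\iota.\tag{7}$$
We work on this event.

**Step 3: errors and bonuses of the played policies.** Where $w_t>0$, let $\lambda_t=(4w_t)^{-1}\sum_{i<t}w_i\delta_{A_i}$, and put $J_h^t=\int w_tB(A_t,\lambda_t)\,d\mu$. Apply Lemma 2 at each $s$ and integrate, using Step 1. This gives
$$\sum_tJ_h^t\le18d\Lambda K/\gamma.\tag{8}$$
By (3) with $\lambda=\lambda_t$ and by (7), the first part of $Y_h^t$ is at most $J_h^t+\frac64\gamma\iota+\kappa/H\le J_h^t+3\kappa/H$.

For the second part, the bonus is zero if $\hat w_t=0$, so suppose $0<\hat w_t\le2w_t$. Every test has $0\le\ell\le2$, and therefore
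$$\frac1{\hat w_t}\sum_{i<t}\hat w_i\ell(A_i)\ge\frac1{2w_t}\sum_{i<t}\Big(\frac{w_i}2-e_i\Big)\ell(A_i)\ge\int\ell\,d\lambda_t-\frac1{w_t}\sum_{i<t}e_i .$$
Hence the bonus is at most $B(A_t,\lambda_t)+(\gamma/w_t)\sum_{i<t}e_i$. By (6), the second part is at most $J_h^t+2\kappa/H$. Together,
$$Y_h^t\le2J_h^t+5\kappa/H.\tag{9}$$

It remains to handle states where $\hat w_t>2w_t$. For densities $P,Q$ let $E=\{P>2Q\}$ and $x=P(E)-Q(E)$. Then $Q(E)\le x$ and $P(E)+Q(E)\le3x$. Taking $f=\mathbf 1_E$ gives $2\Delta(P,Q)\ge(1-3\kappa)x$, so $Q(E)\le3\Delta(P,Q)$. Thus the true probability of entering such a state at step $h$ is at most $3\,\mathbb E^{\pi^t}\Delta_{h-1}^t(z_{h-1})$.

Combine this with Lemma 1, applied with the true law as $\mathbb P$ and with no marks:
$$\Gamma_t:=\mathrm{TV}(\mathbb P^{\pi^t},\widehat{\mathbb P}^{t,\pi^t})+\mathbb E^{\pi^t}\sum_hb_h^t\ \le\ 4\kappa+7\sum_h\mathbb E_tY_h^t .$$
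By (7)–(9) and (4),
$$\sum_{t=1}^n\Gamma_t\le74\kappa n+28H\Big(\frac{18d\Lambda K}\gamma+\iota\Big)\le75\kappa n.\tag{10}$$
So far we have used only that $\widehat{\mathcal M}^t$ satisfies step 1, and that it and the deterministic policy $\pi^t$ are fixed before trajectory $t$.

**Step 4: all policies.** Fix $t$ and a deterministic policy $\pi$. Under $\widehat{\mathbb P}^{t,\pi}$, inequality (3) gives almost surely
$$\Delta_h^t(z_h)\le b_h^t+\frac\kappa H+\gamma\sum_{i<t}\frac{\hat w_i(s_h)\,\mathcal H_h^t(s_h,A_h^i(s_h))^2}{\hat T_{h-1}^t(s_h\mid z_{h-1})}.$$
By (6) and (7), the conditional mean of the last term given the history up to $z_{h-1}$ is at most
$$\gamma\sum_{i<t}\int(2w_i+2e_i)\,\mathcal H_h^t(s,A_i)^2\,d\mu\le\gamma(12\iota+8\iota)=20\kappa/H .$$
Apply Lemma 1 with the fitted law as $\mathbb P$ and marks $b_h^t$. With $S_{-1}=1$, we have $S_h\le S_{h-1}$ and $\sum_hS_{h-1}b_h^t=1-S_{H-1}$. Therefore
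$$\mathrm{TV}(\widehat{\mathbb P}^{t,\pi},\mathbb P^\pi)\le U_t(\pi)+4\kappa+4\big(U_t(\pi)+21\kappa\big)=5U_t(\pi)+88\kappa.\tag{11}$$

The variable $1-S_{H-1}$ lies in $[0,1]$ and is at most $\sum_hb_h^t$, so $U_t(\pi^t)\le\Gamma_t$. By (10), some episode has $U_t(\pi^t)\le75\kappa$. The selected episode then has $U_t(\pi^t)\le77\kappa$ and $\sup_\pi U_t(\pi)\le78\kappa$. For that episode, (11) is at most $478\kappa\le\epsilon$. Convexity of total variation extends the bound to randomized policies. ∎

### A.4 Proof of Lemma 3

If $g$ is $(\alpha,L')$-smooth, its Taylor polynomial $q$ of degree $\lceil\alpha\rceil-1$ at $a_0$ satisfies
$$|g(a)-q(a)|\le L'(mr)^\alpha\quad\text{whenever }\|a-a_0\|_\infty\le r.\tag{12}$$
Fix $T,h,s,a_0$. In each case we find a triple with $a_0\in C$ and an $(\alpha,L')$-smooth function $g$ such that:

- (a) the sides of $C$ are at most $r=(\eta/L')^{1/\alpha}/m$;
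- (b) $g^2\le v\mathcal H^2$ on $C$;
- (c) $g(a_0)-\xi\ge\Delta(a_0)-\kappa/H$.

These conditions imply validity. By (a) and (12), $(|q|-\eta)_+\le|g|$ on $C$. By (b), $\ell\le\mathcal H^2\le2$, so $q$ defines a test. Since $q(a_0)=g(a_0)$, condition (c) gives the required bound on $u(a_0)$.

**Assumption 2.** Take $v=1$, $\xi=\kappa/H$ and $L'=L$, and split $\mathcal A$ into $\lceil1/r\rceil^m$ equal cubes. Let $g$ be the error $\mathcal E$ as a function of the action. Then (b) and (c) follow from $\Delta\le\mathrm{TV}\le g\le\mathcal H$. The weight is $O((LH\sqrt\Lambda/\epsilon)^\tau)$.

**Variance levels.** For the other two cases, let $f$ attain the supremum that defines $\Delta(a_0)$. It exists by pointwise maximization. Put
$$g_0(a)=\tfrac12\int f\,(T-T_h^*)(\cdot\mid s,a)\,d\mu,\qquad \varsigma(a)=\tfrac12\int f^2\,(T+T_h^*)(\cdot\mid s,a)\,d\mu\in[0,1].$$
By definition and by Cauchy–Schwarz,
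$$g_0(a_0)=\Delta(a_0)+\kappa\varsigma(a_0),\qquad g_0^2\le\varsigma\,\mathcal H^2\ \text{ on }\mathcal A.\tag{13}$$
The cover contains one tiling of $\mathcal A$ for each level $\theta=2^j/H$, $0\le j\le\lceil\log_2H\rceil$, with $\xi=\kappa\theta/2$. Since $\iota\ge2$, we have $\xi\ge\gamma$. We will take $v\ge\theta$, so $\xi\le\sqrt v$, and the top level ensures $K\ge1$.

Given $a_0$, use the smallest level with $\theta\ge\varsigma(a_0)$. Then $\theta\le\max\{1/H,2\varsigma(a_0)\}$, so $\xi\le\kappa\varsigma(a_0)+\kappa/H$. By (13), condition (c) holds whenever $g(a_0)\ge g_0(a_0)$.

**Assumption 4.** At level $\theta$ take $v=\theta$, $L'=\sqrt\theta L$, and $\lceil1/r\rceil^m$ equal cubes. Let $g=\sqrt\theta\,\mathcal H$. Then (b) holds with equality, and $g(a_0)\ge g_0(a_0)$ by (13). Level $\theta$ has weight
$$O\big(\theta^{1-\tau/2}(L\sqrt\Lambda/\epsilon)^\tau\big).$$
Sum over the $O(\ln2H)$ levels, which lie in $[1/H,2]$.

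**Assumption 3.** Now $g_0$ and $\varsigma$ are both $(\alpha,L)$-smooth. Take $g=g_0$, $L'=L$ and $v=5\theta$. By (13), condition (b) follows once we show $\varsigma\le5\theta$ on $C$. First we claim that
$$L(mr)^{\min\{\alpha,2\}}\le\theta.\tag{14}$$
For $\alpha\le2$ the left side is $\eta\le\epsilon\theta$. For $\alpha>2$ it is $L^{1-2/\alpha}\eta^{2/\alpha}\le\theta(LH)^{1-2/\alpha}\epsilon^{2/\alpha}\le\theta$, by the condition on $\epsilon$.

We refine the tiling near the boundary. Cut $[0,1/2]$ at those of the points
$$x_1=\min\{r,1/(mLH)\},\qquad x_{j+1}=x_j+\min\{x_j,r\}$$
that lie in it, and cut $[1/2,1]$ symmetrically. This gives $O(r^{-1}\ln(2LH))$ intervals of length at most $r$. Apart from the two end intervals, none is longer than its distance to $\{0,1\}$. The boxes are the products of these intervals.

Let $a$ and $a_0$ lie in one box $C$. If $\alpha\le1$, then (14) gives $\varsigma(a)\le2\theta$ directly.

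If $\alpha>1$, let $a'$ agree with $a_0$ in the coordinates where $C$ has an end interval, and with $a$ in the others. The bound on first derivatives gives $|\varsigma(a)-\varsigma(a')|\le1/H\le\theta$. The reflection $a''=2a_0-a'$ lies in $\mathcal A$. Expand $\varsigma$ to first order at $a_0$. The linear terms at $a'$ and $a''$ cancel, and each remainder is at most the left side of (14). So
$$\varsigma(a')+\varsigma(a'')\le2\varsigma(a_0)+2\theta\le4\theta .$$
Since $\varsigma(a'')\ge0$, we get $\varsigma(a)\le5\theta$.

Level $\theta$ has weight $O(\theta^{1-\tau}(L\sqrt\Lambda/\epsilon)^\tau\ln^m(2LH))$. Summing over levels proves the bound.

For the last claim of the lemma, use the cover of Assumption 2 with $g=g_0$. Conditions (b) and (c) follow from (13) and $0\le\varsigma\le1$. ∎

### A.5 Proofs of Theorem 2 and Corollary 1

Insert Lemma 3 into (4). The right side becomes
$$O\big(dH^\beta L^\tau\epsilon^{-(2+\tau)}\,\iota\,\ln^{m+1}(2LH)\,\Lambda^{1+\tau/2}\big).$$
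Since $\Lambda=O(\ln2n)$, condition (4) holds for all $n$ above a threshold of the stated order. Theorem 1 then gives Theorem 2.

For Corollary 1, consider the pair of models that witnesses the choice of $\pi^t$. Let $\widehat{\mathcal M}^t$ be the one whose trajectory law under $\pi^t$ is farther from the true law. This choice is fixed before trajectory $t$. Hence Steps 1–3 of Appendix A.3 apply, with the cover and bonuses used only in the analysis.

The triangle inequality gives $D_t\le4\Gamma_t$, so (10) yields $\min_tD_t\le300\kappa\le\epsilon$. By Step 2, the true model lies in every $\mathcal V^t$. The output is therefore $\epsilon$-accurate. ∎

### A.6 Proof of Theorem 3

Notation in this proof is local. The construction combines a tree (Domingues et al., 2021), hidden bumps (Kleinberg, 2004) and, in Family I, the waiting device of Huang and Cheng (2026). The testing step uses the second-moment method (Ingster and Suslina, 2003).

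**Step 1: construction.** Let $D=2^k$ be the largest power of two at most $d/4$. Divide time into $G=\lfloor(H-1)/(k+2)\rfloor\ge H/(4\log_2d)$ blocks of $k+2$ steps. Put $\varrho=48\epsilon$, and take $c_0$ small enough that $\varrho\le1/24$. We use three families, with the following parameters.

| Family | $Y$ | $p$ | $\lvert\Omega\rvert$ |
|---|---|---|---|
| I | $G$ | $1/2$ | $1$ |
| II | $1$ | $1/(2G)$ | $1$ |
| III | $1$ | $1/(2G)$ | $G$ |

Here $\Omega\subseteq\{\pm1\}^J$. In Families I and II, $J=1$. In Family III, $J=\lceil8\ln(2G)\rceil$, and distinct elements of $\Omega$ differ in at least $J/4$ coordinates. Such a set can be chosen greedily, since by Hoeffding's inequality a Hamming ball of radius $J/4$ has mass at most $e^{-J/8}$.

Fix a $C^\infty$ function $\chi:\mathcal A\to[0,1]$ with $\chi(0)=0$ and $\chi=1$ on $[1/2,1]^m$. Fix a $C^\infty$ bump $\zeta$ with values in $[0,1]$, supported inside $(0,1)^m$ and equal to one on $[1/3,2/3]^m$.

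Split $[1/2,1]^m$ into $M^m$ equal cubes $Q$, where $M$ is chosen in Step 3. Let $\zeta_Q$ be $\zeta$ rescaled to $Q$. Choose distinct points $a_{Q,\omega}$, for $\omega\in\Omega$, at which $\zeta_Q=1$.

A transition kernel is indexed by a *location* $\theta=(i,y,Q,\omega)$, with $i\in[D]$ and $y\in[Y]$, and by a *coordinate* $j\in[N]$. The set $\Theta$ of locations has size $DYM^m|\Omega|$. Episodes start at the root of a binary tree of depth $k$, and the dynamics are as follows.

- At an internal node, move right with probability $\chi(a)$ and left otherwise. Arriving at leaf $i'$ produces the *probe state* $(i',y')$, with $y'$ uniform on $[Y]$.
- At a probe state, first draw a type. It is "exit" with probability $p\chi(a)$, "relay $l$" with probability $1/(24J)$ for each $l\in[J]$, and "pass" otherwise.
- For an exit or relay, also draw $x\in\{\pm1\}^N$ with probability $2^{-N}(1+rx_j)$, where the *bias* $r$ is given below. The next state records the type and $x$.
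- Relay and pass states lead to the root. An exit state leads to "win" with probability $\chi(a)$ and to "lose" otherwise. These two states are absorbing.

Let $\zeta_\theta(s,a)=\mathbf 1\{s=(i,y)\}\zeta_Q(a)$. In Families I and II, the exit bias is $\varrho\zeta_\theta$ and the relay biases are zero. In Family III, the exit bias is $\varrho\mathbf 1\{s=(i,y),\,a=a_{Q,\omega}\}$ and the bias of relay $l$ is $24p\varrho\,\omega_l\zeta_\theta$. All biases lie in $[-1/2,1/2]$.

An MDP in the family uses an arbitrary kernel $(\theta_g,j_g)$ throughout block $g\in[G]$, and a fixed kernel in the leftover steps. The only reward is $\mathbf 1\{s_{H-1}=\text{win}\}$. The leftover steps are too few to lead from the root to this reward.

**Step 2: rank and normalization.** The coordinates of $\psi_j$ are:

- the point masses on the internal nodes and on pass, win and lose;
- for each leaf, the uniform law on its probe states;
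- the uniform laws on the exit states and on the relay states;
- $x_j$ times the uniform law on the exit states, and $x_j$ times the uniform law on the states of each relay $l$.

There are $2D+5+J\le d$ coordinates, and we pad with zeros. Each has $\ell_1$ norm at most one, which gives the normalization of $\psi_j$.

The kernel $(\theta,j)$ equals $\phi_\theta^\top\psi_j$, with coefficients $\phi_\theta$ that do not depend on $j$. Away from probe states, $\phi_\theta$ is a probability vector. At a probe state, with $t=p\chi(a)+1/24\le13/24$, we have $\|\phi_\theta\|_2^2\le(1-t)^2+\frac54t^2\le1$. Take $\Phi=\{\phi_\theta\}$ and $\Psi=\{\psi_j\}$. Then $\mathcal T$ consists exactly of the kernels above.

**Step 3: smoothness.** Kernels differ only at probe states. The bumps $\zeta_Q$ have disjoint supports and smoothness constants $O(M^\alpha)$.

*Assumption 3, Families I and II.* For $|f|\le1$, the function $a\mapsto\int fT$ is a combination of $1$, $\chi$ and $p\varrho\zeta_Q$ with coefficients bounded by two. Its smoothness constant is $O(1+p\varrho M^\alpha)$.

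*Assumption 4, Families I and II.* At a given state, the Hellinger distance between two kernels is a sum of at most two terms $\sqrt p\,F(\varrho\zeta_Q(a))$ on distinct cubes. Here $F$ is one of
$$F_1(t)=\big(2-\sqrt{1+t}-\sqrt{1-t}\big)^{1/2},\qquad F_2(t)=\big(\sqrt{1+t}-\sqrt{1-t}\big)/\sqrt2 .$$
The first arises where one kernel is biased, and the second where both are biased in different coordinates. Each is $t$ times a $C^\infty$ function on $[0,1/2]$. So the derivatives of $F(\varrho\zeta)/\varrho$ up to order $\lceil\alpha\rceil$ are bounded uniformly in $\varrho$. After rescaling, the smoothness constant is $O(\sqrt p\,\varrho M^\alpha)$.

*Assumption 2, Family III.* Take two distinct indices $(\theta,j)$ and $(\theta',j')$, a probe state and an action. Let $\bar\zeta=\max\{\zeta_\theta,\zeta_{\theta'}\}$ and $t=24p\varrho\bar\zeta$.

Relative to the uniform law on relay states, the two conditional densities differ by at most $2t$, and their difference has mean square at least $t^2$. This is immediate if at most one kernel is biased. If both are, they share $(i,y,Q)$. The mean square is then $2t^2$ when $j\ne j'$, and at least $t^2$ when $j=j'$ by the separation of $\Omega$.

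The exit biases vanish unless $\bar\zeta=1$. Also $(\sqrt{1+b}-\sqrt{1+b'})^2\ge(b-b')^2/6$ for $|b|,|b'|\le1/2$. Therefore
$$\mathrm{TV}\le\frac t{24}+p\varrho\bar\zeta=2p\varrho\bar\zeta=\Big(\frac1{24}\cdot\frac{t^2}6\Big)^{1/2}\le\mathcal H.\tag{15}$$

Fix one relay state $s^\circ$. For any distribution $P$ put $Z(P)=|24J2^NP(s^\circ)-1|/(24p\varrho)$. On a transition from a probe state, $Z$ equals $\zeta_\theta$. Define $\mathcal E(P,P')$ as the point of $[\mathrm{TV},\min\{1,\mathcal H\}]$ nearest to $2p\varrho\max\{Z(P),Z(P')\}$.

This function vanishes on identical distributions. By (15), it equals $2p\varrho\bar\zeta$ for distinct indices at a probe state. As a function of the action, $\bar\zeta$ is a sum of at most two bumps. So the smoothness constant is $O(p\varrho M^\alpha)$.

Since $L\ge C_0$, we can therefore satisfy the chosen assumption with an integer $M\ge1$ such that
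$$M^m\asymp\big(L/(p\epsilon)\big)^\tau\ \text{ for Assumptions 2 and 3},\qquad M^m\asymp\big(L/(\sqrt p\,\epsilon)\big)^\tau\ \text{ for Assumption 4}.\tag{16}$$
In particular, $\ln|\Phi|=O(\ln(dHL/\epsilon))$.

**Step 4: accurate values reveal the coordinates.** Given a member $(\theta_g,j_g)_g$ of the family, consider the following deterministic Markov policy. In block $g$ it moves to leaf $i_g$. It plays $a_{Q_g,\omega_g}$ if it sees $y_g$, and plays $0$ otherwise. After an exit it moves to win exactly when $x_{j_g}=1$.

We have $p/Y=1/(2G)$ in every family. So in every member this policy exits in block $g$ with the same probability, which is at least $1/(4G)$. Given that exit, it wins with probability $(1+\varrho)/2$ in its own MDP. In any other member this probability is no larger, and it equals $1/2$ if $j_g'\ne j_g$.

Thus two members whose coordinates differ in at least $G/2$ blocks have a value gap of at least $\varrho/16=3\epsilon$ for this policy. Let $(\hat j_g)_g$ be the coordinates of any member whose values are all within $\epsilon$ of the algorithm's estimates, with an arbitrary choice if there is none. When the algorithm succeeds, $\hat j_g=j_g$ in more than $G/2$ blocks.

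**Step 5: one coordinate is hard to find.** Draw all $\theta_g$ and $j_g$ independently and uniformly. Let $n_g$ count the exits in block $g$ over all episodes, and put $B=\frac12\ln N$. We claim that
$$\Pr\big(\hat j_g=j_g,\ n_g\le8n/G\big)\le\frac{152\varrho^2n}{G|\Theta|B}+2N^{-1/4}.\tag{17}$$

Condition on the other blocks. Let $P_{\theta,j}$ be the law of the whole interaction when block $g$ uses $(\theta,j)$. Let $P_0$ be the law when all biases in block $g$ are zero.

Enumerate the exit and relay transitions of block $g$ by $t$; there are at most $n$ of them. Let $r_t(\theta)$ be the bias that $\theta$ assigns to transition $t$. It is determined before the vector $x^t$ is drawn. Let $E_\theta$ be the event that $\sum_{t'\le t}r_{t'}(\theta)^2>B$ for some $t$ such that transitions $1,\dots,t$ include at most $8n/G$ exits.

An exit has $\sum_\theta r_t(\theta)^2\le\varrho^2$. A relay has $\sum_\theta r_t(\theta)^2\le G(12\varrho/G)^2=144\varrho^2/G$ in Family III, and zero in the other families. Hence, on every sample path,
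$$\sum_\theta\mathbf 1_{E_\theta}\le\frac{152\varrho^2n}{GB}.\tag{18}$$

Fix $\theta$, and truncate its biases by setting
$$\tilde r_t=r_t\,\mathbf 1\Big\{\sum_{t'\le t}r_{t'}^2\le B\Big\},\qquad W_j=\prod_t(1+\tilde r_tx_j^t),\qquad \bar W=\frac1N\sum_jW_j.$$
Under $P_0$, each $x^t$ is uniform given the past. So $\mathbb E_0W_j=1$, and $\mathbb E_0W_jW_{j'}=1$ for $j\ne j'$. The partial products of $(1+\tilde r_tx_j^t)^2/(1+\tilde r_t^2)$ also form a martingale, which gives $\mathbb E_0W_j^2\le e^B=\sqrt N$. Consequently $\mathbb E_0(\bar W-1)^2\le N^{-1/2}$.

The law $W_j\,dP_0$ agrees with $P_{\theta,j}$ until a truncated bias is first used. The two laws therefore give the same probability to $E_\theta$, and also to $\{\hat j_g=j,\ \sum_tr_t^2\le B\}$. The union of these two events contains $\{\hat j_g=j,\ n_g\le8n/G\}$. By Cauchy–Schwarz,
$$\frac1N\sum_jP_{\theta,j}\big(\hat j_g=j,\ n_g\le8n/G\big)\le\mathbb E_0[\bar W\mathbf 1_{E_\theta}]+\frac1N\sum_j\big(\sqrt N\,P_0(\hat j_g=j)\big)^{1/2}\le P_0(E_\theta)+2N^{-1/4}.$$
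Averaging over $\theta$ and using (18) proves (17).

**Step 6: conclusion.** Take $N\ge2^{24}$, and suppose that $n\le G|\Theta|B/(32\cdot152\varrho^2)$. Then (17) is at most $1/16$.

An episode has at most one exit, so at most $G/8$ blocks have $n_g>8n/G$. The expected number of correct coordinates is therefore at most $3G/16$. By Markov's inequality and Step 4, the average success probability is at most $3/8$. This contradicts the hypothesis, and hence
$$n\gtrsim\frac{d\,G\,Y\,|\Omega|\,M^m\ln N}{\epsilon^2}.$$
By (16), the right side is of order $dL^\tau\epsilon^{-(2+\tau)}\ln N$ times:

- $G^2$ for Family I, under Assumption 3 or 4;
- $G^{1+\tau}$ for Family II under Assumption 3;
- $G^{1+\tau/2}$ for Family II under Assumption 4;
- $G^{2+\tau}$ for Family III under Assumption 2.

For each assumption, choose the family with the largest exponent. Since $G\ge H/(4\log_2d)$, the theorem follows. ∎
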